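\documentclass[english]{amsart}
\usepackage{geometry,amsmath,amssymb,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cyc}{\mathrm{cyc}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}

\begin{document}

\title[Sample Complexity of MTD at Every Density]{Sample Complexity of Multi-Target Detection at Every Density: The Optimal Packing and the Exponent $14/3$}
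\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multi-target detection (MTD), a simplified model of cryo-electron microscopy, copies of an unknown signal lie at unknown positions of a long measurement with noise variance $\sigma^2$. We ask how densely the copies should be packed. We work in the one-dimensional Markovian model of Abraham, Balanov, Bendory and Esteve-Yag\"ue, where the gaps between copies are geometric with parameter $\lambda$. We let $\sigma\to\infty$ while $\lambda$ varies arbitrarily, and prove that a generic signal can be recovered from a stationary measurement if and only if the length of the measurement grows faster than
\[
\frac{\sigma^6(1-\lambda)^2}{\lambda^2}+\frac{\sigma^4}{1-\lambda}.
\]
Thus there is an optimal density, $1-\lambda\asymp\sigma^{-2/3}$, and the optimal sample complexity is $\sigma^{14/3}$ instead of the familiar $\sigma^6$. The gain comes from the dependence between patches: the i.i.d.\ multi-reference alignment model induced by the patches needs more than $\sigma^6$ samples at every density.
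\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation}
We study the one-dimensional \emph{multi-target detection} (MTD) problem~\cite{BBLLS}. A signal $X=(x_0,\dots,x_{L-1})\in\R^L$ is to be estimated from
\begin{equation}\label{eq:model}
Z_t=\mu_t+\sigma\xi_t,\qquad \mu_t=\sum_{j=0}^{L-1}x_j s_{t-j},\qquad t=0,\dots,N-1 .
\end{equation}
The $\xi_t$ are independent standard Gaussian variables, and the unobserved binary sequence $s$ marks the first pixel of each copy of $X$. As in~\cite{ABBE}, the copies do not overlap and the gaps between them are independent. A gap has length $k\ge0$ with probability $\lambda(1-\lambda)^k$. Throughout the paper,
\[
\delta:=1-\lambda
\]
is the probability that two consecutive copies do not touch.

\subsection{Motivating question: How densely should the copies be packed?}
MTD models cryo-electron microscopy (cryo-EM) at noise levels where individual particles cannot be detected. For an experiment that records a given area, it is natural to ask which concentration of particles makes the record most informative.

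The density $\lambda$ plays two roles in~\cite{ABBE}. That paper cuts $Z$ into patches of length $L$ and compares them with independent patches of the same law, which form the \emph{induced multi-reference alignment (MRA) model}. Its authors observe that a large $\lambda$ slows the mixing of the patches but puts more signal in each, and they suggest that the second effect generally prevails.

We find a different trade-off. Slow mixing is helpful, because a run of about $1/\delta$ touching copies is periodic and can be averaged coherently. However, a periodic run reveals $X$ only as a \emph{cycle}, that is, up to cyclic shift. The \emph{cut}, the place on the cycle where $X$ begins, is visible only at the gaps. Raising the density makes the cycle cheaper and the cut more expensive. We determine both costs.

\subsection{Main assumptions and relation to prior work}
The length $L\ge3$ is fixed, $\lambda$ and $\sigma$ are known, and $X$ is generic in an explicit sense. The measurement is a window of the stationary placement process, so its edge says nothing about the positions of the copies. In~\cite{ABBE} the process is started at the left edge, and we also solve that version.

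For well-separated copies, third-order autocorrelations determine $X$~\cite{BBLLS}, and $N=\omega(\sigma^6)$ suffices~\cite{BKB}. Little, Sanz-Alonso, Sweeney and Yang~\cite{LSSY} give quantitative guarantees for well-separated copies off the grid. Lan, Bendory, Boumal and Singer~\cite{LBBS} observed the $\sigma^6$ scaling numerically without separation. Balanov, Kreymer and Bendory~\cite{BKB} conjectured a $\sigma^6$ lower bound for identical copies. In~\cite{ABBE}, convergence rates are transferred from the induced MRA model to MTD, and the exponent $6$ is conjectured for the former. These works keep the density fixed. To our knowledge, the joint dependence on noise and density has not been determined before.

The closest results on the benefit of memory concern a two-component Gaussian mixture whose sign follows a slowly switching Markov chain. They are due to Zhang and Weinberger~\cite{ZW}; see also~\cite{KN,KaN}. Our estimator of the cycle combines their block averaging with bispectrum inversion for MRA~\cite{BBMZS,PWBRS}. In their model the sign of the signal is not identifiable, so there is no counterpart of the cut. We also borrow the analysis of prediction filters for lower bounds from Abraham, Gassiat and Naulet~\cite{AGN}, and a moment bound for Gaussian mixtures from Bandeira, Niles-Weed and Rigollet~\cite{BNR}.

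\subsection{Main contributions}
\begin{enumerate}
\item \emph{Sample complexity at every density.} Recovery is possible exactly when $N=\omega(\sigma^6\delta^2/\lambda^2+\sigma^4/\delta)$ (Theorem~\ref{thm:main}). There is no logarithmic gap and no restriction on $\lambda$.
\item \emph{The optimal density.} The best choice is $\delta\asymp\sigma^{-2/3}$, with sample complexity $\sigma^{14/3}$ (Corollary~\ref{cor:opt}).
\item \emph{Separation from the i.i.d.\ model.} The induced MRA model is worse by at least the factor $1/\delta$ at every density, and by at least $\sigma^{4/3}$ at the optimal one (Theorem~\ref{thm:iid}).
\end{enumerate}

\subsection{Work structure}
Section~\ref{sec:pre} sets up the hidden chain and the class of signals. Section~\ref{sec:main} states the main results. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower and upper bounds from which they follow. Section~\ref{sec:outlook} discusses limitations and open questions. The proofs are in the appendix.

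\section{Preliminaries}\label{sec:pre}

\subsection{The hidden chain}
Let $(I_t)_{t\in\Z}$ be the stationary Markov chain on $\Z_L$ with transition matrix
\[
K(0,0)=\delta,\qquad K(0,1)=\lambda,\qquad K(i,i+1)=1\quad(i\neq0).
\]
With $\rho=\lambda/(1+(L-1)\lambda)$, its stationary law is $\pi(0)=\rho/\lambda$ and $\pi(i)=\rho$ for $i\ne0$. We call $t$ a \emph{pause} if $I_t=I_{t+1}=0$, and we set $s_t=\one\{I_t=0,\,I_{t+1}=1\}$. In~\eqref{eq:model} we then have $\mu_t=0$ at a pause and $\mu_t=x_{I_t}$ otherwise. We write $P_X$ for the law of $Z$.

The mixing rate obtained in~\cite{ABBE} is of order $\delta^{L-1}$. We need the rate $\delta$.

\begin{lemma}[Mixing at rate $\delta$]\label{lem:mix}
There are $c,C>0$, depending only on $L$, such that every row vector $u$ with zero sum satisfies $|uK^n|_1\le Ce^{-c\delta n}|u|_1$. Two copies of the chain with arbitrary initial laws can be coupled to coalesce in expected time at most $C/\delta$.
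\end{lemma}

Consequently, if $f$ depends on $(I_t)_{t\le a}$ and $g$ depends on $(I_t)_{t\ge a+n}$, then for any initial law
\begin{equation}\label{eq:cov}
|\Cov(f,g)|\le Ce^{-c\delta n}\;\E|f|\;\max_i\E\big[|g|\;\big|\;I_{a+n}=i\big].
\end{equation}

\subsection{Generic signals}
Let $S^rX=(x_r,\dots,x_{L-1},x_0,\dots,x_{r-1})$ be the cyclic shifts of $X$, and let $\check X=(x_{L-1},\dots,x_0)$ be its reversal. Put $\zeta=e^{2\pi\mathrm i/L}$, $X(z)=\sum_jx_jz^j$ and $X_{<r}(z)=\sum_{j<r}x_jz^j$. The cut will be identified through the slope of the power spectrum at the first harmonic,
\[
\beta(X):=-\frac12\,\frac{d}{d\omega}\big|X(e^{\mathrm i\omega})\big|^2\Big|_{\omega=2\pi/L}
=\im\Big(\overline{X(\zeta)}\sum_j jx_j\zeta^j\Big).
\]
Since $z^r(S^rX)(z)=X(z)+(z^L-1)X_{<r}(z)$, we have
\begin{equation}\label{eq:beta}
\beta(S^rX)-\beta(X)=L\,\im\big(X_{<r}(\zeta)\overline{X(\zeta)}\big),\qquad 1\le r\le L-1 .
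\end{equation}

\begin{definition}[Generic signal]
We call $X$ generic if
\begin{enumerate}
\item[(G1)] $X(\zeta^k)\ne0$ for all $k\in\Z_L$;
\item[(G2)] the $L$ numbers $\beta(S^rX)$, $r\in\Z_L$, are distinct;
\item[(G3)] $\check X$ is not a cyclic shift of $X$.
\end{enumerate}
\end{definition}

For $L\ge3$, each condition fails only on a proper algebraic set. For (G2), this is because $x_{r-1}x_r$ has coefficient $-L\sin(2\pi/L)\ne0$ in~\eqref{eq:beta}. The conditions are invariant under shifts and reversal. Applying~\eqref{eq:beta} with $r=1$ to each shift shows that a generic signal has no zero entry.

\begin{assumption}[Signal class]\label{ass}
The signal lies in a nonempty compact set $\Theta\subset\R^L$, $L\ge3$, of generic signals. The set $\Theta$ is invariant under cyclic shifts and reversal.
\end{assumption}

Every compact set of generic signals is contained in such a class. At the other extreme, $\Theta$ may consist of the $2L$ images of one generic signal, so our lower bounds do not rely on exceptional signals.

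\subsection{Recovery}
All limits are taken along an arbitrary sequence of triples $(N,\lambda,\sigma)$ with $\lambda\in(0,1)$ and $1\le\sigma\to\infty$. The notation $N=\omega(A)$ means $N/A\to\infty$. We write $|\cdot|$ for the Euclidean norm. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $L$ and $\Theta$ unless stated otherwise.

\begin{definition}[Recovery]
Recovery is possible if $\inf_{\widehat X}\sup_{X\in\Theta}\E|\widehat X-X|^2\to0$, where the infimum is over all estimators. Recovery of the cycle is possible if the same holds for the distance $d_\cyc(\widehat X,X)=\min_r|\widehat X-S^rX|$.
\end{definition}

\section{The MTD model at every density: Main results}\label{sec:main}

Assumption~\ref{ass} is in force from now on. The three theorems of this section are proved in Appendix~\ref{app:main}.

\begin{theorem}[Sample complexity at every density]\label{thm:main}
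Define
\[
N_*=\frac{\sigma^6\delta^2}{\lambda^2}+\frac{\sigma^4}{\delta},
\qquad
N_\cyc=\frac{\sigma^6\delta^2}{\lambda^2}+\sigma^2 .
\]
\begin{enumerate}
\item Recovery is possible if and only if $N=\omega(N_*)$.
\item Recovery of the cycle is possible if and only if $N=\omega(N_\cyc)$.
\end{enumerate}
\end{theorem}

For fixed $\lambda$, both thresholds are of order $\sigma^6$. The threshold $N_\cyc$ decreases with $\lambda$, so denser packing is always better for the cycle. For the signal itself, $N_*$ has an interior minimum.

\subsection{The optimal density}
Put $y=\delta\sigma^{2/3}$. Then $N_*=\sigma^{14/3}(y^2/\lambda^2+1/y)$, which gives the answer to our question.

\begin{corollary}[The exponent $14/3$]\label{cor:opt}
Recovery is possible for some choice of densities if and only if $N=\omega(\sigma^{14/3})$. Moreover, $N_*\asymp\sigma^{14/3}$ if and only if $1-\lambda\asymp\sigma^{-2/3}$.
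\end{corollary}

At this density a typical run has $\sigma^{2/3}$ copies. This is far fewer than the $\sigma^2$ copies needed to distinguish a run from noise, so the gain does not come from locating the particles.

\subsection{Implication for the induced i.i.d.\ MRA model}
The induced model of~\cite{ABBE} consists of $M$ independent copies of the stationary patch $(Z_0,\dots,Z_{L-1})$.

\begin{theorem}[The cost of independence]\label{thm:iid}
Recovery in the induced i.i.d.\ MRA model requires $M=\omega(\sigma^6/\lambda^2+\sigma^4/\delta^2)$.
\end{theorem}

This threshold is at least $\max\{\sigma^6,N_*/\delta\}$. The comparison in~\cite{ABBE}, which holds at fixed $\lambda$, therefore has no converse that is uniform in $\lambda$.

\subsection{The anchored model}
In~\cite{ABBE} the first gap starts at pixel $0$, so that $I_0=0$, and a copy that would cross the right edge is omitted. We call this the \emph{anchored} model. Here the first run has a known position, which matters only if that run suffices by itself.

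\begin{theorem}[Anchored measurements]\label{thm:anch}
In the anchored model, recovery is possible if and only if
\[
\frac{N}{N_*}+\frac{\min\{N,1/\delta\}}{\sigma^2}\longrightarrow\infty .
\]
\end{theorem}

For $\delta=\sigma^{-\alpha}$, the three theorems give the following exponents of $\sigma$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0<\alpha\le2/3$ & $2/3\le\alpha\le2$ & $\alpha>2$\\
\midrule
Signal, stationary & $6-2\alpha$ & $4+\alpha$ & $4+\alpha$\\
Signal, anchored & $6-2\alpha$ & $4+\alpha$ & $2$\\
Cycle, stationary & $6-2\alpha$ & $6-2\alpha$ & $2$\\
Signal, i.i.d.\ patches (lower bound) & $6$ & $\max\{6,4+2\alpha\}$ & $4+2\alpha$\\
\bottomrule
\end{tabular}
\end{center}

\section{The MTD model at every density: Lower bounds}\label{sec:lower}

Each term of $N_*$ comes from a pair of signals that are hard to distinguish. Both propositions below are proved in Appendix~\ref{app:lower}.

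\begin{proposition}[Reversing the signal]\label{prop:rev}
If $\delta\sigma^2\ge1/2$, then $\KL(P_X\|P_{\check X})\lesssim N\lambda^2/(\sigma^6\delta^2)$.
\end{proposition}

The proof expands the prediction of the next pixel in powers of $(\delta\sigma^2)^{-1/2}$. The linear term depends only on the autocovariance of $\mu$, which reversal preserves.

\begin{proposition}[Moving the cut]\label{prop:cut}
For all $\lambda$ and all $\sigma$ larger than a constant, there is a law $\widetilde P$ such that
\[
\TV(\widetilde P,P_{SX})\lesssim\sigma^{-2},\qquad \KL(P_X\|\widetilde P)\lesssim (N+\sigma^2)\,\delta/\sigma^4 .
\]
\end{proposition}

Replacing $X$ by $SX$ amounts to moving every nonempty gap by one pixel. The proposition says that each such gap carries information $O(\sigma^{-4})$ about the cut. A gap at a known position would carry information of order $\sigma^{-2}$.

\section{The MTD model at every density: Upper bounds}\label{sec:upper}

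The four propositions of this section are proved in Appendices~\ref{app:third}--\ref{app:rare}. Their bounds are uniform over $X\in\Theta$.

\subsection{Away from close packing}
When $\delta$ is bounded below, finitely many third moments suffice. This is in the spirit of blind deconvolution by higher-order spectra~\cite{LR}.

\begin{proposition}[Third moments]\label{prop:third}
If $\delta\ge\delta_0>0$, there is an estimator with $\E|\widehat X-X|^2\le C(\delta_0)\,\sigma^6/(\lambda^2N)$.
\end{proposition}

\subsection{Recovering the cycle}
Near close packing, we fold windows of length about $\min\{\sigma^2,1/\delta\}$ modulo $L$ and average their bispectra.

\begin{proposition}[The cycle]\label{prop:cycle}
If $\delta\le1/(4L)$, there is an estimator $Y\in\Theta$ with
\[
\E\,d_\cyc(Y,X)^2\lesssim\delta^2+\frac{\sigma^2+\sigma^6\delta^2}{N}.
\]
\end{proposition}

\subsection{Recovering the cut}
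The spectrum of $\mu$ has a peak of width about $\delta$ near the frequency $2\pi/L$. The slope $\beta(X)$ makes this peak slightly asymmetric. Distortion of diffraction peaks by faults in a periodic structure is classical in crystallography~\cite{HT}. We measure the asymmetry with a quadratic statistic that cancels the much larger symmetric part exactly.

\begin{proposition}[The cut, frequent gaps]\label{prop:slope}
If $\delta$ is smaller than a constant, there is an estimator $\widehat\beta$ with
\[
\E|\widehat\beta-\beta(X)|^2\lesssim\delta^2+\frac{(\sigma^2+1/\delta)^2}{N\delta}.
\]
\end{proposition}

Propositions~\ref{prop:cycle} and~\ref{prop:slope} already attain $\sigma^{14/3}$. When $\delta\sigma^2\to0$ the last bound is no longer sharp, and we instead locate the gaps approximately.

\begin{proposition}[The cut, rare gaps]\label{prop:rare}
If $\delta\sigma^2\to0$ and $N=\omega(\sigma^4/\delta)$, then recovery is possible.
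\end{proposition}

\section{Discussion and outlook}\label{sec:outlook}

\subsection{Moment order and sample complexity}
In i.i.d.\ MRA, the sample complexity is set by the lowest moment order that identifies the signal~\cite{BNR,PWBRS}. For the stationary process studied here that order is three at every density, yet the exponent in Theorem~\ref{thm:main} takes every value in $[14/3,\infty)$. What changes with the density is the number and the size of the informative moments. About $\delta^{-2}$ third moments of constant size describe the cycle. About $\delta^{-1}$ second moments, each perturbed by order $\delta$, describe the cut.

\subsection{Limitations and extensions}
We have not treated unknown $\lambda$ or growing $L$, and the test behind Proposition~\ref{prop:rare} is not designed to be fast. The case $L=2$ is excluded because then $SX=\check X$, and second moments carry no information about the cut.

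It would be interesting to find the optimal activity in the two-dimensional hard-core model of~\cite{ABBE}. Densely packed columns of squares can slide past one another, which exposes edges of the signal without opening gaps. The answer may therefore have a different form.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mix}}
By Doeblin's coupling, it is enough to find $n_0\le C/\delta$ with $K^{n_0}(i,0)\ge c$ for all $i$. If $\delta\ge1/2$, take $n_0=L$. The chain reaches $0$ and stays there with probability at least $2^{-L}$.

If $\delta<1/2$, take $m=\lceil1/\delta\rceil$ and $n_0=mL$, so that $\lambda^m\ge1/8$. Clearly $K^{n_0}(0,0)\ge\lambda^m$. From $i\ge1$ the chain reaches $0$ in $L-i$ steps. The remaining steps can be filled with $m-1$ copies and $i$ pauses in any order. Hence
\[
K^{n_0}(i,0)\ge\binom{m-1+i}{i}\delta^i\lambda^{m-1}\ge\frac{(m\delta)^i}{i!}\lambda^m\ge\frac1{8\,L!}.
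\]
\hfill$\square$

\subsection{Proof of Propositions~\ref{prop:rev} and~\ref{prop:cut}}\label{app:lower}
For random vectors $A,B$, let $D(A,B)$ be the Kullback--Leibler divergence of $A+\sigma\xi$ from $B+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. By convexity, every coupling of $A$ and $B$ satisfies
\begin{equation}\label{eq:convex}
D(A,B)\le\E|A-B|^2/(2\sigma^2).
\end{equation}
We also need the following standard bound (cf.~\cite{BNR}).

\begin{lemma}[Gaussian mixtures]\label{lem:gauss}
Let $|A|,|B|\le\kappa\sigma$. Put $\bar A=A-\E B$ and $\bar B=B-\E B$, and let $(\bar A',\bar B')$ be an independent copy of $(\bar A,\bar B)$. Then
\begin{align}
e^{-\kappa^2/2}D(A,B)&\le\E\Big[e^{\langle\bar A,\bar A'\rangle/\sigma^2}-e^{\langle\bar A,\bar B'\rangle/\sigma^2}-e^{\langle\bar B,\bar A'\rangle/\sigma^2}+e^{\langle\bar B,\bar B'\rangle/\sigma^2}\Big]\label{eq:chi}\\
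&=\sum_{k\ge1}\frac{|\E\bar A^{\otimes k}-\E\bar B^{\otimes k}|^2}{k!\,\sigma^{2k}}.\notag
\end{align}
In particular, if $|A|,|B|\lesssim1$, then
\begin{equation}\label{eq:onestep}
D(A,B)\lesssim\frac{|\E A-\E B|^2}{\sigma^2}+\frac{\TV(A,B)^2}{\sigma^4}.
\end{equation}
If in addition the first two moments agree, then $D(A,B)\lesssim\TV(A,B)^2/\sigma^6$.
\end{lemma}

\begin{proof}
Let $\varphi,p,q$ be the densities of $\sigma\xi$, $\bar A+\sigma\xi$ and $\bar B+\sigma\xi$. Jensen's inequality and $\E\bar B=0$ give $q\ge e^{-\kappa^2/2}\varphi$. Hence $D\le\int(p-q)^2/q\le e^{\kappa^2/2}\int(p-q)^2/\varphi$. Now use $\int\varphi(z-u)\varphi(z-v)\varphi(z)^{-1}dz=e^{\langle u,v\rangle/\sigma^2}$ and expand the exponentials. For bounded vectors, the $k$th numerator is at most $C^k\TV(A,B)^2$.
\end{proof}

The proof has five steps. Steps 1 and 2 expand the filters, and Step 3 proves Proposition~\ref{prop:rev}. Steps 4 and 5 prove Proposition~\ref{prop:cut} for frequent and rare gaps, respectively. We put
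\[
\eta=(\delta\sigma^2)^{-1/2},
\]
and assume $\eta\le\sqrt2$ in Steps 1--4. We write $\|\cdot\|$ for the $L^2$ norm of a random vector, and $e_i$ for the coordinate row vectors.

\textbf{Step 1: The filters.} Each of $P_X$, $P_{\check X}$, $P_{SX}$ is generated by a rule that maps the current state to a random pair $(J,A)$, the next state and the noiseless output. In all three cases $A\in\{0,x_0,\dots,x_{L-1}\}$. Let $\nu(p)$ be the law of $(J,A)$ when the current state has law $p$. The conditional law $p_t$ of the state given $Z_0,\dots,Z_{t-1}$ satisfies
\[
p_0=\pi,\qquad p_{t+1}=\Psi_t(\nu(p_t)),\qquad
\Psi_t(\nu)=\frac{\E_\nu[e_J\exp\phi_t]}{\E_\nu[\exp\phi_t]},\qquad
\phi_t=\frac{AZ_t-A^2/2}{\sigma^2}.
\]
The predicted law of $Z_t$ is that of $A+\sigma\xi$, with $A$ drawn from $\nu(p_t)$. By the chain rule, each divergence to be bounded is the sum over $t$ of the expected divergences between predicted laws. We therefore run all three filters on data drawn from $P_X$.

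Write $\phi_t=A\xi_t/\sigma+(A\mu_t-A^2/2)/\sigma^2$, so that $\sup_A|\phi_t|\lesssim(1+|\xi_t|)/\sigma$. Let $\nu_h$ be the normalized tilt of $\nu$ by $\exp(h\phi_t)$. Taylor's formula in $h$ gives
\begin{equation}\label{eq:taylor}
\Psi_t(\nu)=\E_\nu e_J+\frac{\xi_t}{\sigma}G(\nu)+R_t(\nu),
\end{equation}
where
\[
G(\nu)=\Cov_\nu(e_J,A),\qquad
R_t(\nu)=\frac{\Cov_\nu(e_J,A\mu_t-A^2/2)}{\sigma^2}+\int_0^1(1-h)\operatorname{cum}_{\nu_h}(e_J,\phi_t,\phi_t)\,dh,
\]
and $\operatorname{cum}$ is the third joint cumulant. The vectors $G$ and $R_t$ have zero sum, and they vanish when $\nu$ is a point mass. Cumulants are polynomials in the law, and $\nu\mapsto\nu_h$ has $\ell^1$-Lipschitz constant at most $2\exp(2\sup|\phi_t|)$. Hence $G$ is $C$-Lipschitz and $R_t$ is $(W_t/\sigma^2)$-Lipschitz, where $W_t=Ce^{C|\xi_t|}$. The $W_t$ are independent of one another and of $\mu$, and $\|W_t\|\lesssim1$.

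We use the following estimate three times. Suppose that $y_0=0$ and $y_{t+1}=y_tK+\sigma^{-1}\xi_ta_t+b_t$. Suppose also that $a_t,b_t$ have zero sum and that $a_t$ is a function of $(\mu,\xi_0,\dots,\xi_{t-1})$. Unroll the recursion. Orthogonality of martingale increments and Lemma~\ref{lem:mix} give
\begin{equation}\label{eq:rec}
\sup_t\|y_t\|\lesssim\eta\sup_t\|a_t\|+\delta^{-1}\sup_t\|b_t\| .
\end{equation}

\textbf{Step 2: Linearization.} This step applies to each of the three filters. Tilting multiplies probabilities by at most $W_t$. Hence $p_{t+1}(1)\le\lambda W_t$, and $p_{t+1}(i+1)\le W_tp_t(i)$ for $1\le i\le L-2$. Since $p_0(i)\le\lambda$ for $i\neq0$, we get $\|p_t(i)\|\lesssim\lambda$ for $i\ne0$.

Thus $\nu(p_t)$ is within $O(\lambda)$, in $L^2$, of the point mass at a pause. It follows that $\|G(\nu(p_t))\|\lesssim\lambda$ and $\|R_t(\nu(p_t))\|\lesssim\lambda/\sigma^2$. By~\eqref{eq:taylor} and~\eqref{eq:rec},
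\begin{equation}\label{eq:first}
\|p_t-\pi\|\lesssim\lambda\eta .
\end{equation}
Let $\ell_t=\sigma^{-1}\sum_{j<t}\xi_j\,G(\nu(\pi))K^{t-1-j}$. Apply~\eqref{eq:rec} to $p_t-\pi-\ell_t$, with $a_t=G(\nu(p_t))-G(\nu(\pi))$. By~\eqref{eq:first},
\begin{equation}\label{eq:second}
\|p_t-\pi-\ell_t\|\lesssim\lambda\eta^2 .
\end{equation}

\textbf{Step 3: Reversal.} Let $f$ be the column vector of mean outputs from each state, so that the predicted mean is $p_tf$. We have $\pi f=\rho X(1)$. By the Markov property, $G(\nu(\pi))K^{h-1}f$ is the autocovariance at lag $h$ of the stationary output. For the signal $X$ it equals
\[
\sum_{i,j}x_ix_j\Cov(s_0,s_{h+i-j}).
\]
This expression is unchanged by reversal of $X$. Hence $\pi f+\ell_tf$ is the same for $X$ and $\check X$. By~\eqref{eq:second}, the two predicted means differ by $O(\lambda\eta^2)$ in $L^2$.

The stationary law of $A$ is also the same for both signals. By~\eqref{eq:first}, the total variation distance between the predicted laws of $A$ is $O(\lambda\eta)$ in $L^2$. Now~\eqref{eq:onestep} bounds the expected divergence at each time by a constant times
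\[
\frac{\lambda^2\eta^4}{\sigma^2}+\frac{\lambda^2\eta^2}{\sigma^4}\le\frac{2\lambda^2}{\sigma^6\delta^2}.
\]
This proves Proposition~\ref{prop:rev}.

\textbf{Step 4: Moving the cut, frequent gaps.} Relabel the states of the model for $SX$ by $i\mapsto i+1$. It then outputs $x_i$ on leaving state $i$, as the model for $X$ does, but it pauses at state $1$. Denote its transition matrix, stationary law, rule and filter by $K',\pi',\nu',q_t$. Then $|\nu(p)-\nu'(q)|\lesssim|p-q|+\delta$.

The difference $K-K'$ is of the same order as the mixing rate, so it cannot be treated as a small perturbation. We remove it with an exact intertwining. Define a stochastic matrix $T$ by
\[
e_1T=\lambda e_1+\delta e_0,\qquad e_iT=e_i\quad(i\ne1).
\]
Then $K'T=TK$. Indeed, on both sides row $0$ is $\lambda e_1+\delta e_0$, row $1$ is $\lambda e_2+\delta(\lambda e_1+\delta e_0)$, and every other row $i$ is $e_{i+1}$. In particular $\pi'T=\pi$. Note also that $T=\mathrm{Id}+O(\delta)$.

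By~\eqref{eq:taylor}, the vector $y_t=p_t-q_tT$ obeys the recursion of Step 1, with
\[
a_t=G(\nu(p_t))-G(\nu'(q_t))T,\qquad b_t=R_t(\nu(p_t))-R_t(\nu'(q_t))T .
\]
Here $\|a_t\|\lesssim\|y_t\|+\delta$ and $\|b_t\|\lesssim(\|y_t\|+\delta)/\sigma^2$. Thus~\eqref{eq:rec} gives $\sup_t\|y_t\|\le C\eta(\sup_t\|y_t\|+\delta)$. The supremum is finite, so there is a constant $\eta_0\in(0,1)$ such that
\[
\sup_t\|y_t\|\lesssim\delta\eta\qquad\text{whenever }\eta\le\eta_0 .
\]

Let $H,H'$ be the matrices whose $i$th rows are the laws of the output from state $i$ in the two models. Then $TH-H'=O(\delta)$. The stationary output laws agree, so $\pi'(TH-H')=\pi H-\pi'H'=0$. The predicted laws of $A$ therefore differ by
\[
p_tH-q_tH'=y_tH+(q_t-\pi')(TH-H').
\]
By~\eqref{eq:first}, this is $O(\delta\eta)$ in $L^2$. Then~\eqref{eq:onestep} gives $\KL(P_X\|P_{SX})\lesssim N\delta^2\eta^2/\sigma^2=N\delta/\sigma^4$. For $\eta\le\eta_0$ we can take $\widetilde P=P_{SX}$.

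\textbf{Step 5: Moving the cut, rare gaps.} Suppose $\eta>\eta_0$. Then $\delta\lesssim\sigma^{-2}$, and $\delta\le1/2$ for large $\sigma$. Given $I_0=i$, the sequence $(\mu_t)_{t\ge0}$ is the concatenation
\[
w_i\;0^{g_1}X\;0^{g_2}X\cdots,
\]
where the $g_j$ are independent geometric gaps, $w_0$ is empty, and $w_i=(x_i,\dots,x_{L-1})$ for $i\ge1$. For $1\le r\le L-1$, let $\widetilde P_r$ be the law of the measurement after each word $0^{g_j}x_0\cdots x_{r-1}$ is replaced by $x_0\cdots x_{r-1}0^{g_j}$.

The new sequence is the output of the chain that pauses at state $r$, started from $i$, except that the first gap is forced to be empty when $1\le i\le r$. That gap is empty with probability $1-\delta$ anyway, and the two stationary laws are within $\delta$ in total variation. Therefore
\begin{equation}\label{eq:tilde}
\TV(\widetilde P_r,P_{S^rX})\le2\delta .
\end{equation}
We take $\widetilde P=\widetilde P_1$.

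Group the words $0^{g_j}X$ into blocks of $m=\lceil\sigma^2\rceil$ words. Reveal $I_0$ and the total gap length of each block, and extend the measurement to the end of block number $\lceil N/(mL)\rceil$. This can only increase the divergence. Given the revealed variables, the blocks are independent and occupy the same positions under both laws.

Consider a block with total gap length $k$. Let $A$ and $B$ be its noiseless contents before and after the replacement, and let $\Delta=A-B$. Then $|A|=|B|=\sqrt m\,|X|\lesssim\sigma$. The entries of $\Delta$ are bounded, and $\Delta_t=0$ unless $t$ or $t-1$ is a pause of $A$.

Let $\alpha_t$ be the conditional probability that position $t$ is a pause of $A$. If it is the $l$th pause of the block, then $t$ and $l$ determine which gap contains it. By exchangeability, that gap is nonempty with probability at most $k/m$. Summing over $l$ gives $\alpha_t\le k^2/m$. Since $\sum_t\alpha_t=k$, we obtain $\sum_t\alpha_t^2\le k^3/m$.

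In~\eqref{eq:chi}, set $u_1=\langle\Delta,\bar B'\rangle/\sigma^2$, $u_2=\langle\bar B,\Delta'\rangle/\sigma^2$ and $u_3=\langle\Delta,\Delta'\rangle/\sigma^2$. The integrand equals
\[
e^{\langle\bar B,\bar B'\rangle/\sigma^2}\Big[e^{u_1+u_2}(e^{u_3}-1)+(e^{u_1}-1)(e^{u_2}-1)\Big].
\]
All exponents are $O(1)$, because all the vectors have norm $O(\sigma)$. Moreover, $|u_1|,|u_2|\lesssim k/\sigma^2$ and $\E|u_3|\lesssim\sigma^{-2}\sum_t\alpha_t^2$. Hence $D(A,B)\lesssim k^3/\sigma^4$.

Finally, $k$ is negative binomial, with $j$th factorial moment $m(m+1)\cdots(m+j-1)(\delta/\lambda)^j$. As $m\delta\lesssim1$, this gives $\E k^3\lesssim m\delta$. Summing over the blocks yields $\KL(P_X\|\widetilde P)\lesssim(N+m)\delta/\sigma^4$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:third}}\label{app:third}
In this proof and the next two, we assume that $N$ is at least twice the length of the window used by the statistic. Otherwise the claimed bound is trivial, since $\Theta$ is bounded.

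\textbf{Step 1: Third moments of the innovations.} Let $d_t=s_t-\lambda\one\{I_t=0\}$ and $a(z)=1+\lambda(z+\dots+z^{L-1})$. We identify a Laurent polynomial with the filter formed by its coefficients. Since $\one\{I_t=0\}=1-\sum_{j=1}^{L-1}s_{t-j}$, we have $a*s=\lambda+d$.

Given $(I_j)_{j\le t}$, the variable $s_t$ is Bernoulli with mean $\lambda\one\{I_t=0\}$. So $d$ is a martingale difference sequence, and
\[
\E d_0^2=\rho\delta,\qquad\E d_0^3=\rho\delta(\delta-\lambda),\qquad\E[d_0^2d_{-j}]=\delta\,\E[s_0d_{-j}]\quad(j\ge1).
\]
Multiplying $(a*s)_0=\lambda+d_0$ by $d_{-j}$ and taking expectations gives $a(z)\sum_{j\ge0}\E[s_0d_{-j}]z^j=\rho\delta$. The series converges for $|z|\le1$ by~\eqref{eq:cov}. A third moment of $d$ vanishes unless its two latest indices coincide. With $z_3=1/(z_1z_2)$ and $a_i=a(1/z_i)$, we get, for $|z_1|=|z_2|=1$,
\[
\sum_{t_1,t_2}\E[d_{t_1}d_{t_2}d_0]z_1^{t_1}z_2^{t_2}=\rho\delta\Big[\delta-\lambda+\delta\sum_{i=1}^3\big(a_i^{-1}-1\big)\Big].
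\]

\textbf{Step 2: Third moments of the filtered data.} Let $V$ be the result of filtering $Z$ by $(1-z)a(1/z)a(z)$. Its noiseless part is $d$ filtered by $(1-z)a(1/z)X(z)$. This part is centered, so the Gaussian noise does not affect the third moments of $V$. Therefore
\begin{equation}\label{eq:V}
\sum_{t_1,t_2}\E[V_{t_1}V_{t_2}V_0]z_1^{t_1}z_2^{t_2}=\rho\delta\,Q_\lambda\,X(z_1)X(z_2)X(z_3),
\end{equation}
where
\[
Q_\lambda=\big[\delta(a_1a_2+a_1a_3+a_2a_3)-(1+\delta)a_1a_2a_3\big]\prod_{i=1}^3(1-z_i).
\]
This is a nonzero Laurent polynomial of bounded degree for every $\lambda\in[0,1)$. Indeed, the bracket equals $1$ if $\lambda=0$. If $\lambda>0$, it reduces to $\delta a_2a_3\not\equiv0$ when $1/z_1$ is a root of $a$.

\textbf{Step 3: Inversion.} Multiplication by $Q_\lambda$ is injective on Laurent polynomials of bounded degree. By compactness, its smallest singular value is bounded below for $\lambda\in[0,1-\delta_0]$. The coefficient of $z_1^{L-1}z_2^j$ in $X(z_1)X(z_2)X(z_3)$ is $y_j=x_0x_{L-1}x_j$, and $x_j=y_j/(y_0y_{L-1})^{1/3}$. Thus, on $\Theta$, the signal is a Lipschitz function of the finitely many moments in~\eqref{eq:V}, with constant $C(\delta_0)/\lambda$.

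Estimate these moments by empirical averages. Given the chain, the summands are finitely dependent with variance $O(\sigma^6)$. Their conditional means are local functions of the chain of size $O(\sigma^2)$. By~\eqref{eq:cov}, each average has variance at most $C(\delta_0)\sigma^6/N$. A least-squares fit over $\Theta$ gives the result.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cycle}}
\textbf{Step 1: Folding.} Let $m=\lfloor\min\{\sigma^2,1/(4L\delta)\}\rfloor\ge1$ and $w=mL$, so that $\delta w\le1/4$. Cut the measurement into consecutive windows of length $w$. For one window and $k\in\Z_L$, put
\[
F_k=\frac1m\sum_tZ_t\zeta^{kt},\qquad V_k=\frac1m\sum_t\mu_t\zeta^{kt},\qquad\Sigma_k=\frac1m\sum_ts_t\zeta^{kt},
\]
where $t$ runs over the window. We always have $|\Sigma_k|\le1$. Also $V_k=X(\zeta^k)\Sigma_k+O(1/m)$, since at most two copies cross the ends of the window. If the window has no pause, then $\Sigma_k=\zeta^{kr}$ and $V_k=\zeta^{kr}X(\zeta^k)$ for some $r$ that does not depend on $k$. From any initial state, a pause occurs in the window with probability at most $\delta w$.

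\textbf{Step 2: Estimating the bispectrum.} Fix $k_1+k_2+k_3=0$ in $\Z_L$. Let $B(X)=\prod_iX(\zeta^{k_i})$ and $\Gamma=\E\prod_i\Sigma_{k_i}$. The number $\Gamma$ is known, since it does not depend on $X$. By Step 1, $|\Gamma-1|\le2\delta w\le1/2$, and
\[
\E\prod_iV_{k_i}=\Gamma B(X)+O(\delta w/m)=\Gamma B(X)+O(\delta).
\]
Let $\widehat B$ be $\Gamma^{-1}$ times the average over the windows of
\[
F_{k_1}F_{k_2}F_{k_3}-\frac{L\sigma^2}{m}\,\#\{i:k_i=0\}\,F_0 .
\]
Given the chain, these statistics are independent, with mean $\prod_iV_{k_i}$ and variance $O(\sigma^6/m^3)$. The noise thus contributes $O(\sigma^6/(m^2N))$ to the variance of $\widehat B$.

Let $f_j$ be the value of $\prod_iV_{k_i}-B(X)$ in window $j$. It is bounded, and it vanishes if that window has no pause. Hence $\E|f_j|^2\lesssim\delta w$, and~\eqref{eq:cov} gives $|\Cov(f_j,f_{j+h})|\lesssim(\delta w)^2e^{-c\delta w(h-1)}$ for $h\ge1$. The average of the $f_j$ therefore has variance $O(\delta w^2/N)=O(\sigma^2/N)$. Altogether,
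\[
\E|\widehat B-B(X)|^2\lesssim\delta^2+(\sigma^2+\sigma^6\delta^2)/N .
\]

\textbf{Step 3: Inversion.} We use frequency marching~\cite{BBMZS}. Suppose that the bispectra of $X,Y\in\Theta$ differ by at most $\varepsilon$ in each entry. By (G1), the ratios $h_k=Y(\zeta^k)/X(\zeta^k)$ are bounded above and below in modulus. They satisfy $h_{k_1}h_{k_2}h_{k_3}=1+O(\varepsilon)$ whenever $k_1+k_2+k_3=0$. Since $h_0$ is real, we obtain in turn
\[
h_0=1+O(\varepsilon),\qquad h_kh_{-k}=1+O(\varepsilon),\qquad h_{k+1}=h_1h_k+O(\varepsilon).
\]
So $h_k=h_1^k+O(\varepsilon)$ and $h_1^L=1+O(\varepsilon)$. Thus $h_1$ is within $O(\varepsilon)$ of an $L$th root of unity, and $d_\cyc(Y,X)\lesssim\varepsilon$. It remains to take the $Y\in\Theta$ whose bispectrum is nearest to the estimated one.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:slope}}
\textbf{Step 1: The second moments.} The sequence $R(h)=\E s_0s_h$ satisfies $R(0)=\rho$ and $R(1)=\dots=R(L-1)=0$. The event $I_h=0$ means that either $h-1$ is a pause or $s_{h-L}=1$. Hence
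\[
R(h)=\delta R(h-1)+\lambda R(h-L),\qquad h\ge L .
\]
For small $\delta$, the equation $\theta^L=\delta\theta^{L-1}+\lambda$ has simple roots $\theta_k=\zeta^k+O(\delta)$, $k\in\Z_L$. Thus $R(h)=\sum_k\gamma_k\theta_k^h$ for $h\ge0$, with known coefficients $\gamma_k=L^{-2}+O(\delta)$. It follows that
\begin{equation}\label{eq:acov}
\E Z_0Z_h=\sum_k\gamma_k\,X(\theta_k)X(1/\theta_k)\,\theta_k^h,\qquad h\ge L .
\end{equation}
Write $\theta_1=\zeta e^u$. The equation for $\theta_1$ gives $u=\delta(\zeta^{-1}-1)/L+O(\delta^2)$. By Taylor's formula,
\[
\Lambda:=X(\theta_1)X(1/\theta_1)=|X(\zeta)|^2+2\mathrm iu\,\beta(X)+O(\delta^2).
\]
The leading term is real, so
\begin{equation}\label{eq:im}
\im\Lambda=-c_L\,\delta\,\beta(X)+O(\delta^2),\qquad c_L=\tfrac2L\big(1-\cos\tfrac{2\pi}L\big)>0 .
\end{equation}

\textbf{Step 2: An unbiased estimator of $\Lambda$.} Let $w=\lceil1/\delta\rceil$, and define coefficients $b_h$ by
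\[
\sum_hb_hz^h=\frac1{\gamma_1w}\sum_{j=L}^{L+w-1}\Big(\frac z{\theta_1}\Big)^j\;\prod_{k\ne1}\frac{z-\theta_k}{\theta_1-\theta_k}.
\]
They are supported on $L\le h\le w+2L$. They satisfy $|b_h|\lesssim\delta$, because $|\theta_1|^{-j}\lesssim1$ in the range of summation. With $N'=N-w-2L$, put
\[
\widehat\Lambda=\frac1{N'}\sum_{t<N'}\sum_hb_hZ_tZ_{t+h},\qquad\widehat\beta=-\frac{\im\widehat\Lambda}{c_L\delta}.
\]
Since $\sum_hb_h\theta_k^h=\one\{k=1\}/\gamma_1$, identity~\eqref{eq:acov} gives $\E\widehat\Lambda=\Lambda$.

\textbf{Step 3: The variance.} Split $\widehat\Lambda$ into its parts of degree $0$, $1$ and $2$ in $\xi$. The first is an average of bounded functions of $O(1/\delta)$ consecutive states, so it has variance $O(1/(N\delta))$ by~\eqref{eq:cov}. In the second, each $\xi_t$ has coefficient $O(\sigma/N)$, so the variance is $O(\sigma^2/N)$. In the third, the products $\xi_t\xi_{t+h}$ are orthonormal, so the variance is $O(\sigma^4\delta/N)$. The total is $O(\delta(\sigma^2+1/\delta)^2/N)$. Dividing by $\delta^2$ and using~\eqref{eq:im} completes the proof.
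\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:rare}}\label{app:rare}
Let $\kappa\in(0,1/2)$ be a small constant to be chosen. Put
\[
m=\lceil\sigma^2\rceil,\qquad w=mL,\qquad q=\lfloor\kappa/(\delta w)\rfloor,\qquad n=qw .
\]
Then $q\to\infty$, $\delta n\le\kappa$ and $\delta n\to\kappa$. Let $P^n_X$ be the law of $n$ consecutive observations. Steps 1--3 show that, for some constant $c_0>0$, eventually
\begin{equation}\label{eq:sep}
\TV(P^n_X,P^n_{S^rX})\ge c_0\sigma^{-2}\qquad\text{for all }X\in\Theta,\ 1\le r\le L-1 .
\end{equation}
Step 4 builds the estimator. By~\eqref{eq:tilde} and $\delta=o(\sigma^{-2})$, it is enough to prove~\eqref{eq:sep} for the laws $P=P^n_X$ and $\widetilde P=\widetilde P_r$ of $n$ observations. We couple them by moving the gaps, as in Step 5 of Appendix~\ref{app:lower}.

\textbf{Step 1: A separating event.} For $0\le j<q$, define $U_j\in\R^L$ by $U_j[i]=m^{-1}\sum_{h<m}Z_{jw+hL+i}$. Given the chain, these are independent Gaussian vectors with covariance $\tau^2\mathrm{Id}$, where $\tau^2=\sigma^2/m\in[1/2,1]$.

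Let $d\in\R^L$ be the coefficient vector of $(1-z)X_{<r}(z)$. We claim that $d$ is not in the span of $X$ and $S^{-1}X$. Suppose that $d=\alpha X+\alpha'S^{-1}X$. At $L$th roots of unity we have $(S^{-1}X)(z)=zX(z)$. Evaluating at $z=1$ gives $\alpha'=-\alpha$. Evaluating at $z=\zeta$ then gives $X_{<r}(\zeta)=\alpha X(\zeta)$, which contradicts~\eqref{eq:beta} and (G2).

The vectors $X$ and $S^{-1}X$ are linearly independent by (G1). By compactness, there is a unit vector $v$ orthogonal to both with $\langle v,d\rangle\ge c>0$. Define
\[
D_j=\langle U_j,X-S^{-1}X\rangle,\qquad\hat\jmath=\arg\max_j\,(D_0+\dots+D_j).
\]
Let $E_1$ be the event that, among the cyclic shifts of $X$, the one nearest to the average of the first $\lceil\sqrt q\rceil$ vectors $U_j$ is $X$ itself. Let $E_2=\{\langle v,U_{\hat\jmath}\rangle>0\}$ and $E=E_1\cap E_2$.

\textbf{Step 2: Reduction to one pause.} We estimate $\widetilde P(E)-P(E)$ by conditioning on the chain. Let $k$ be the number of pauses before time $n$. Moving the gaps alters at most $Lk$ of the first $n$ entries. It therefore shifts the mean of $(U_j)_j$ by a vector of norm $O(k/m)$, and changes the conditional probability of any event determined by $(U_j)_j$ by $O(k/m)$.

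The case $k=0$ contributes nothing. The cases $k\ge2$ contribute $O(\kappa^2/m)$, since $\E[k(k-1)]\le(\delta n)^2$.

If $k=1$, the path is determined by the time $t$ of its pause, and $I_0=-t\bmod L$. Each such path has probability between $c\delta$ and $\delta$. The times $t<w\lceil\sqrt q\rceil$ have total probability $o(1)$, so they contribute $o(1/m)$.

For the other times, the first $\lceil\sqrt q\rceil$ vectors $U_j$ have mean $S^{I_0}X$. So $E_1$ has conditional probability $1-o(1)$ if $I_0=0$, and $o(1)$ otherwise. The two conditional Gaussian laws have $\chi^2$-divergence $O(m^{-2})$. By the Cauchy--Schwarz inequality, an event of probability $o(1)$ changes its probability by $o(1/m)$. Up to a total error $o(1/m)$, we may therefore keep only the paths with $I_0=0$, and replace $E$ by $E_2$ on them.

\textbf{Step 3: The gain from one pause.} Condition on such a path, with its pause at $t=j_0w+hL$, where $0\le h<m$. Under $P$, the mean of $U_j$ is $X$ for $j<j_0$ and $S^{-1}X$ for $j>j_0$. The mean of $U_{j_0}$ is
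\[
\frac hmX+\Big(1-\frac hm\Big)S^{-1}X-\frac{x_{L-1}}m\,e_0 .
\]
Under $\widetilde P$, the only change is that $d/m$ is added to the mean of $U_{j_0}$.

The projections $\langle v,U_j\rangle$ are independent of the $D_j$, and they are centered for $j\ne j_0$. Let $y=-x_{L-1}v_0$, and let $\Phi$ be the standard normal distribution function. The conditional probabilities of $E_2$ under the two laws are
\[
\frac12+p\Big[\Phi\Big(\frac y{m\tau}\Big)-\frac12\Big]
\qquad\text{and}\qquad
\frac12+\tilde p\Big[\Phi\Big(\frac{y+\langle v,d\rangle}{m\tau}\Big)-\frac12\Big],
\]
where $p$ and $\tilde p=p+O(1/m)$ are the two probabilities of $\{\hat\jmath=j_0\}$. The second exceeds the first by $p\langle v,d\rangle/(\sqrt{2\pi}\,m\tau)+O(m^{-2})$.

We next show that $p\ge c$. The $D_j$ are independent Gaussian variables with variance of constant order. Their mean is $b=|X-S^{-1}X|^2/2\ge c$ before $j_0$, is $-b$ after $j_0$, and is bounded at $j_0$. We have $\hat\jmath=j_0$ if
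\[
D_i+\dots+D_{j_0-1}>0\ \text{ for all }i<j_0,\qquad D_{j_0}>0,\qquad D_{j_0+1}+\dots+D_i<0\ \text{ for all }i>j_0 .
\]
These three events are independent. Each has probability bounded below, because a Gaussian random walk with positive drift stays positive forever with positive probability.

The paths that we kept have total probability at least $c\kappa$. Hence
\[
\widetilde P(E)-P(E)\ge\big(c\kappa-C\kappa^2-o(1)\big)/m,
\]
where $c$ and $C$ do not depend on $\kappa$. Fixing $\kappa$ small enough proves~\eqref{eq:sep}.

\textbf{Step 4: The estimator.} Apply Proposition~\ref{prop:cycle} to the first half of the measurement. Under our hypotheses it gives $Y\in\Theta$ with $\E\,d_\cyc(Y,X)^2=o(\delta/\sigma^2)$. Let $S^{r_*}Y$ be the shift of $Y$ nearest to $X$. By~\eqref{eq:convex} and Pinsker's inequality,
\[
\TV(P^n_X,P^n_{S^{r_*}Y})\lesssim\sqrt n\;d_\cyc(Y,X)/\sigma,
\]
which is $o(\sigma^{-2})$ in probability.

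We select the shift by Scheff\'e's method~\cite{DL}. For each pair $r\ne r'$, choose a set attaining the total variation distance between $P^n_{S^rY}$ and $P^n_{S^{r'}Y}$. Cut the second half of the measurement into $M\asymp N\delta$ blocks of length $n$, and compute the empirical frequency of each set.

Condition on the first half and on the state at the midpoint. As $\delta n\to\kappa$, Lemma~\ref{lem:mix} and~\eqref{eq:cov} show that each frequency estimates the corresponding $P^n_X$-probability with bias $O(1/M)$ and variance $O(1/M)$. Since $M=\omega(\sigma^4)$, the errors are $o(\sigma^{-2})$ in probability.

Let $\hat r$ minimize the largest discrepancy between these frequencies and the probabilities under $P^n_{S^rY}$. The discrepancy at $r_*$ is $o(\sigma^{-2})$ in probability, and hence so is the discrepancy at $\hat r$. The triangle inequality gives $\TV(P^n_{S^{\hat r}Y},P^n_{S^{r_*}Y})=o(\sigma^{-2})$ in probability. By~\eqref{eq:sep}, $\hat r=r_*$ with probability tending to one, uniformly over $X\in\Theta$. Since $\Theta$ is bounded, the risk of $S^{\hat r}Y$ tends to zero.
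\hfill$\square$

\subsection{Proof of Theorems~\ref{thm:main}, \ref{thm:iid} and~\ref{thm:anch}}\label{app:main}
We use the Bretagnolle--Huber inequality $1-\TV(P,Q)\ge\frac12e^{-\KL(P\|Q)}$; see~\cite{Tsy}. If recovery is possible, the laws of any two distinct signals of $\Theta$ must have total variation distance tending to one. Recovery of the cycle requires the same for signals with distinct cycles. Note that $SX\ne X$ by (G2), and that $X$ and $\check X$ have distinct cycles by (G3).

\textbf{Step 1: Necessity in Theorem~\ref{thm:main}.} Suppose that $N/N_*$, respectively $N/N_\cyc$, is bounded along a subsequence. Pass to a further subsequence on which the same one of the two terms of the threshold is the larger.

Suppose that this term is $\sigma^6\delta^2/\lambda^2$. It is then at least $\sigma^2$, so $\delta\sigma^2\ge\max\{\lambda,\delta\}\ge1/2$. By Proposition~\ref{prop:rev}, $\KL(P_X\|P_{\check X})$ is bounded. If the larger term is $\sigma^2$, the same divergence is bounded by~\eqref{eq:convex}. In both cases even the cycle cannot be recovered. If the larger term is $\sigma^4/\delta$, Proposition~\ref{prop:cut} keeps $\TV(P_X,P_{SX})$ away from one, and recovery is impossible.

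\textbf{Step 2: Sufficiency in Theorem~\ref{thm:main}.} Note that $N_*\ge N_\cyc$. Every subsequence has a further subsequence of one of the following three types, and it is enough to treat each of them.
\begin{enumerate}
\item If $\delta$ is bounded below, both claims follow from Proposition~\ref{prop:third}.
\item If $\delta\to0$ and $\delta\sigma^2$ is bounded below, Proposition~\ref{prop:cycle} recovers the cycle when $N=\omega(N_\cyc)$. When $N=\omega(N_*)$, Proposition~\ref{prop:slope} also estimates $\beta(X)$ consistently. We output the shift of $Y$ whose value of $\beta$ is nearest to $\widehat\beta$. By (G2) and compactness, the numbers $\beta(S^rX)$ are uniformly separated, so this recovers $X$.
\item If $\delta\sigma^2\to0$, the two claims follow from Propositions~\ref{prop:rare} and~\ref{prop:cycle}.
\end{enumerate}

\textbf{Step 3: Theorem~\ref{thm:iid}.} The noiseless patches of $X$ and $\check X$ have the same first two moments, by Step 3 of Appendix~\ref{app:lower}. Each is zero except with probability $O(\lambda)$. Lemma~\ref{lem:gauss} bounds the divergence per noisy patch by $O(\lambda^2/\sigma^6)$.

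The noiseless patches of $X$ and $SX$ have the same mean. Both are within $O(\delta)$, in total variation, of a uniformly random cyclic shift of $X$. By~\eqref{eq:onestep}, the divergence per noisy patch is $O(\delta^2/\sigma^4)$. Recovery therefore requires both $M\lambda^2/\sigma^6\to\infty$ and $M\delta^2/\sigma^4\to\infty$.

\textbf{Step 4: Theorem~\ref{thm:anch}.} Omitting a copy at the right edge alters fewer than $L$ entries. This changes the law by $O(1/\sigma)$ in total variation, and we may ignore it. Let $P_X^0$ be the law of~\eqref{eq:model} given $I_0=0$. We may restrict attention to bounded estimators.

For sufficiency, we pass to subsequences on which one of the two ratios tends to infinity. Since $\pi(0)\ge1/L$, we have $P_X^0\le LP_X$. So the estimators of Theorem~\ref{thm:main} succeed when $N=\omega(N_*)$. If instead $\min\{N,1/\delta\}=\omega(\sigma^2)$, choose $m=\omega(\sigma^2)$ with $m=o(\min\{N,1/\delta\})$. With probability tending to one, the measurement begins with $m$ touching copies, and the average of the first $m$ patches recovers $X$.

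For necessity, suppose that both ratios are bounded along a subsequence. The coupling of Lemma~\ref{lem:mix} and~\eqref{eq:convex} give
\[
\KL(P_X\|P_X^0)\lesssim\min\{N,1/\delta\}/\sigma^2,
\]
which is bounded uniformly in $X$. Every event $E$ satisfies $P_X(E)\log(1/P_X^0(E))\le\KL(P_X\|P_X^0)+\log2$. Hence an estimator that is uniformly consistent under $P_X^0$ is also uniformly consistent under $P_X$. As $N/N_*$ is bounded, this contradicts Theorem~\ref{thm:main}.
\hfill$\square$

\end{document}
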